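# Ranking efficient solutions by stability and accuracy functions: universality and exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Libura and Nikulin proposed ranking the efficient solutions of a multicriteria combinatorial problem by pointwise comparison of their stability or accuracy functions. We determine the complexity of this ranking, for exact comparisons and weights written in binary. Already for spanning trees with two linear criteria, every finite partial order occurs as a ranking, and two functions can cross exponentially many times. In this case comparing two solutions is $\Pi_2^p$-complete, and deciding whether a most robust solution exists is $\Sigma_3^p$-complete. The decision problems for the depth of the ranking and for the shortest list containing a most robust solution for each size of perturbation are PSPACE-complete and NEXP-complete, respectively. Lexicographic stability functions with linear criteria can be compared in polynomial time whenever the scalar problem is polynomially solvable. However, if the feasible set is given by a circuit, one Σ-MINMAX or Σ-MINMIN criterion restores all four completeness results for these functions.

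**Keywords:** multicriteria combinatorial optimization, stability and accuracy functions, ranking of efficient solutions, polynomial hierarchy.

## 1. Introduction

A multicriteria problem usually has many efficient solutions, and resistance to errors in the data is a natural ground for choosing among them. The stability radius is one measure of this resistance. For one min-sum or min-max criterion it can be computed in polynomial time whenever the problem itself is polynomially solvable (Chakravarti and Wagelmans, 1998). It often vanishes, however, and then it does not distinguish the solutions.

The stability and accuracy functions of Libura (1999, 2000) give the worst relative error of a solution for every size of perturbation. Libura and Nikulin (2004, 2006) extended them to several criteria. In the 2004 paper, which treats Σ-MINMAX and Σ-MINMIN criteria, a solution is regarded as at least as good as another if its function is nowhere larger. That paper ranks the solutions of small examples in this way. It leaves efficient computation open and suggests extending the scalar methods based on $k$-best solutions (see Libura et al., 1998). We show how far this programme can go.

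The closest earlier complexity results known to us concern absolute regret with one criterion. Chassein and Goerigk (2018a) ask for a set containing a robust solution for each size of uncertainty. Chassein and Goerigk (2018b) show that the regret function of a spanning tree has quadratically many breakpoints, and that minimizing its integral is NP-hard. For paths they relate the breakpoints to those of parametric shortest paths, whose number can be superpolynomial. For a fixed uncertainty set, the min-max regret versions of many NP-hard problems are $\Sigma_2^p$-complete (Deineko and Woeginger, 2010, Grüne and Wulf, 2023). We know of no earlier classification of the ranking problems.

Our main construction turns any family of sets described by a nondeterministic circuit into a bicriteria spanning tree or shortest path instance whose ranking is the inclusion order of these sets. The efficient solutions of this instance minimize both criteria at once, so they are easy to find and to recognize. Two ingredients are classical. Weights of opposite signs in two criteria are a standard source of hardness (see e.g. Hamacher and Ruhe, 1994). Comparing succinctly described sets of integers is hard for the second level of the polynomial hierarchy (Stockmeyer and Meyer, 1973). The new step is to make the growing perturbation scan the subset sums one by one, with exact control of all the functions on their whole domain.

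Section 2 gives the construction and the four completeness results for Pareto optimality. Section 3 treats lexicographic optimality. Section 4 contains an explicit instance on which any list of solutions determining the functions is exponentially long. It also shows that the stability formulae of Libura and Nikulin (2004) can fail for nonlinear criteria, so we do not rely on them.

## 2. Ranking of Pareto optimal solutions

Let $E$ be a set of $n$ elements and $T$ a family of non-empty subsets of $E$. Put $K=\max\{|t|:t\in T\}$ and $N_m=\{1,\dots,m\}$. A matrix $C$ assigns positive weights $c_i(e)$, $i\in N_m$, to each $e\in E$. The criterion $f_i(C,t)$, to be minimized, is the sum of the $\min\{|t|,k_i\}$ largest (Σ-MINMAX) or smallest (Σ-MINMIN) weights $c_i(e)$, $e\in t$. For $k_i=K$ it is the linear criterion MINSUM.

Fix an initial matrix $C^0$ and a non-empty set $X\subseteq E$ of elements whose weights may change. Let $q$ be the least initial weight in $X$. The relative error of $t^0\in T$ is

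$$\varepsilon_P(C,t^0)=\max_{t\in T}\min_{i\in N_m}\frac{f_i(C,t^0)}{f_i(C,t)}-1\ \ge 0. \tag{1}$$

The *stability function* $S_P(t^0,X,p)$, $p\in[0,q)$, is the maximum of (1) when each weight in $X$ may change by at most $p$. The *accuracy function* $A_P(t^0,X,\delta)$, $\delta\in[0,1)$, is the maximum when each such weight may change by at most $\delta$ times its initial value.

We treat both cases together and write $\varphi_t$ for the function of $t$. Put $t\preceq t'$ if $\varphi_t\le\varphi_{t'}$ everywhere, and $t\prec t'$ if moreover $\varphi_t\ne\varphi_{t'}$. In this section "efficient" means Pareto optimal for $C^0$. We consider four problems.

- COMPARE: given $t$ and $t'$, is $t\preceq t'$?
- BEST: is there an efficient $t$ such that $t\preceq t'$ for all efficient $t'$?
- DEPTH: given $h$, are there efficient solutions $t_1\prec\dots\prec t_h$?
- SHORTLIST: given $h$, is there a set of at most $h$ efficient solutions that contains, for each size of perturbation, a minimizer of $\varphi_t$ over all efficient $t$?

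All numbers are rational and written in binary. In general $T$ is given by a Boolean circuit recognizing its members.

For a given size of perturbation, let $C^t$ be the admissible matrix in which the weights in $t$ are as small as possible and all others are as large as possible.

LEMMA 2.1 *If $|t|\le k_i$ and $f_i(C,t^0)/f_i(C,t)\ge1$ for an admissible $C$, then replacing $C$ by $C^t$ does not decrease this ratio.*

*Proof.* Raising a weight outside $t$ preserves the denominator and does not decrease the numerator. Lowering a weight in $t$ by $h$ lowers the denominator by $h$ and the numerator by at most $h$. This cannot decrease a ratio that is at least 1. ∎

For MINSUM criteria we recover the formula of Libura and Nikulin (2006), in the form

$$1+\varphi_{t^0}=\max_{t\in T}\min_{i\in N_m}\frac{f_i(C^t,t^0)}{f_i(C^t,t)}. \tag{2}$$

Let $a,b\ge1$ and $Y=\{0,\dots,2^b-1\}$. A circuit $\Phi(x,y,z)$ describes the sets

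$$L_x=\{y\in Y:\ \Phi(x,y,z)=1\text{ for some }z\},\qquad x\in\{0,1\}^a.$$

We say that functions $\varphi_x$ *encode* the family $(L_x)$ if

$$\varphi_x=\varphi_*+\sum_{y\in L_x}\beta_y, \tag{3}$$

where $\varphi_*$ and the $\beta_y$ do not depend on $x$, each $\beta_y$ is non-negative and not identically zero, and at most one $\beta_y$ is positive at any point. In that case

$$\varphi_x\le\varphi_{x'}\text{ everywhere}\iff L_x\subseteq L_{x'}. \tag{4}$$

THEOREM 2.1 *Given $\Phi$, one can construct in polynomial time a spanning tree problem on a series-parallel multigraph, with two MINSUM criteria and $X=E$, such that:*

*(i) the Pareto set consists of trees $t_x$, $x\in\{0,1\}^a$, each of which minimizes both criteria;*

*(ii) the stability functions of these trees encode $(L_x)$, and so do their accuracy functions.*

*The same holds for the shortest path problem in an acyclic digraph.*

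We first build an instance from arbitrary integers $d\ge4$, $v_1,\dots,v_l$ ($l\ge1$) and $w_{j,h}$ ($j\in N_a$, $h\in\{0,1\}$). Let $\Sigma_x$ be the set of subset sums of

$$w_{1,x_1},\dots,w_{a,x_a},\ v_1,\dots,v_l.$$

Each edge has a type $(\lambda,w)$, whose entries we call its *level* and its *tilt*. The graph is a chain of the following blocks:

- a bridge $e_0$ of type $(0,-d)$;
- for each $i\in N_l$, three parallel edges of types $(0,0)$, $(1,0)$, $(1,v_i)$;
- for each $j\in N_a$, a triangle whose base is one edge of type $(0,0)$ and whose side $h\in\{0,1\}$ consists of three parallel edges of types $(1,0)$, $(2,0)$, $(2,w_{j,h})$.

The tree $t_x$ consists of all edges of level 0 and, in triangle $j$, the edge of level 1 on side $x_j$.

For paths, orient the first two kinds of blocks along the chain. Replace triangle $j$ by a block with entry $\alpha$, exit $\omega$ and inner vertices $0,1,u,u'$. For $h\in\{0,1\}$, the arcs $\alpha\to h$, $h\to u$ and $u'\to\omega$ have type $(0,0)$. The arc $u\to\omega$ has type $(1,0)$. There are two parallel arcs $h\to u'$, of types $(2,0)$ and $(2,w_{j,1-h})$. The path $t_x$ crosses this block by $\alpha\to x_j\to u\to\omega$ and uses arcs of level 0 in the blocks of the first two kinds.

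Call the edges carrying the numbers $v_i$ and $w_{j,h}$ *items*. Each item has a parallel *twin* of the same level and tilt 0. Let $r(t)$ be the total level of $t$, and $s(t)$ the total tilt of $t\setminus\{e_0\}$. Call $t$ *opposite* to $t_x$ if $t\cap t_x=\{e_0\}$. Inspection of the blocks gives the following properties in both versions.

(P1) Every solution contains $e_0$ and has the same number $K\ge4$ of edges. We have $a\le r(t)\le2K$, and $r(t)=a$ exactly for the solutions $t_x$. These contain no items and no twins.

(P2) After deletion of the items, exchanging $h=0$ and $h=1$ in a block preserves types and feasibility. Such exchanges map any $t_x$ to any $t_{x'}$.

(P3) The least level $r^\circ$ of a solution opposite to $t_x$ does not depend on $x$. It is $l+3a$ for trees and $l+2a$ for paths. The opposite solutions of this level choose freely between item and twin for each $v_i$ and each $w_{j,x_j}$, so their values $s(t)$ form exactly $\Sigma_x$.

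Put

$$W=1+d+\sum_i|v_i|+\sum_{j,h}|w_{j,h}|,\qquad \eta=\frac1{72dK^2},\qquad\theta=\frac{\eta}{2W}.$$

An edge of type $(\lambda,w)$ receives the weights $(1+\lambda\eta+\theta w,\ 1+\lambda\eta-\theta w)$, and both weights of $e_0$ are then increased by 1. The least weight is $q=1$. Since $\theta|s(t)|<\eta$, property (P1) shows that the $t_x$ have a common objective vector and are strictly better in both criteria than all other solutions. Thus they form the Pareto set.

Write $\varphi_x=\varphi_{t_x}$. We use the parameter $\xi=p$ for the stability function and $\xi=\delta/(1-\delta)$ for the accuracy function. Let $\xi_0=3K\eta=1/(24dK)$.

LEMMA 2.2 *For $\xi\le\xi_0$ the value of $\varphi_x$ does not depend on $x$. For $\xi\ge\xi_0$,*

$$1+\varphi_x=\max_{s\in\Sigma_x}g_\xi(s), \tag{5}$$

*where $g_\xi$ is a function on $[d-W,d+W]$ independent of $x$. It increases strictly up to a peak $\sigma(\xi)\in(0,d)$ and then decreases strictly. The function $\sigma$ is continuous, $\sigma(\xi_0)<1$ and $\sigma(1/2)\ge d/4$.*

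*Proof.* For the stability function put $H=K+1-Kp$ and $\mu(t)=|t_x\setminus t|$. For the accuracy function put $H=K+1$ and let $\mu(t)$ be the initial weight of $t_x\setminus t$, which is the same in both criteria. In both cases $1\le H\le K+1$, and each edge of $t_x\setminus t$ contributes between 1 and 2 to $\mu(t)$. Let

$$U=H+a\eta+2\xi\mu(t),\qquad V=H+r(t)\eta,\qquad Z=U-V.$$

After cancelling $1-\delta$ in the accuracy case, the term of $t$ in (2) becomes

$$\min\left\{\frac{U-\theta d}{V-\theta d+\theta s},\ \frac{U+\theta d}{V+\theta d-\theta s}\right\},\qquad s=s(t). \tag{6}$$

For $|s-d|\le W$ all numerators and denominators are at least $H$. The first fraction decreases strictly in $s$ and the second increases strictly.

*Small perturbations.* Let $\xi\le\xi_0$. Both $2\xi\mu(t)$ and $(r(t)-a)\eta$ lie in $[0,1/(6d)]$, so $|Z|\le1/(6d)$. At $s=0$ the value of (6) is $1+Z/D$, where $D$ is one of the numbers $V\pm\theta d$. At an integer $s\ne0$, monotonicity bounds it by $1+(Z-\theta)/D'$, where $D'$ is one of the numbers $V\pm\theta d+\theta$. We have

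$$Z(D-D')\le|Z|(2d+1)\theta\le\theta D,$$

which gives $(Z-\theta)/D'\le Z/D$.

Replacing all items of $t$ by their twins preserves $U$ and $V$ and makes $s=0$. Hence the maximum in (2) is attained by a solution without items. By (P2) it does not depend on $x$.

*Large perturbations.* Let $\xi\ge\xi_0$. The opposite solutions of level $r^\circ$ have common values $\mu^\circ,U^\circ,V^\circ$, independent of $x$, and $K-1\le\mu^\circ\le2K$. Let $g_\xi(s)$ be (6) with these values. By (P3), formula (5) follows once we show that every other solution has a term at most $g_\xi(0)$.

An opposite solution of higher level has the same numerators as in $g_\xi(0)$. Its denominators are larger, because $\theta|s|<\eta$.

A solution that is not opposite has $\mu(t)\le\mu^\circ-1$, so its term is at most

$$1+\frac{2\xi\mu^\circ-2\xi+\eta}{H}. \tag{7}$$

On the other hand, $U^\circ-V^\circ\ge2\xi\mu^\circ-2K\eta>0$, and the denominators in $g_\xi(0)$ are at most $H(1+3K\eta)$. Therefore

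$$g_\xi(0)\ge1+\frac{(2\xi\mu^\circ-2K\eta)(1-3K\eta)}H\ge1+\frac{2\xi\mu^\circ-2K\eta-12K^2\eta\xi}{H}.$$

This is at least (7), since $\eta+2K\eta\le\xi$ and $12K^2\eta\le1$. Formula (5) is proved.

*The peak.* The two fractions in $g_\xi$ agree at $\sigma(\xi)=d(1-V^\circ/U^\circ)$. This point lies in $(0,d)$ and depends continuously on $\xi$. At $\xi_0$ the bound on $Z$ gives $\sigma\le1/6$. At $\xi=1/2$ we have $U^\circ-V^\circ\ge K-2$ and $V^\circ\le K+2$, so $\sigma\ge d(K-2)/(2K)\ge d/4$. ∎

*Proof of Theorem 2.1.* Put $d=2^{b+3}$ and

$$M_x=\{0,2,4,\dots,d\}\cup\{2y+1:y\in L_x\}. \tag{8}$$

We choose the items so that $\Sigma_x\cap[0,d]=M_x$.

Write an integer $s\in[0,2d)$ with bits $s_0,\dots,s_{b+3}$. From $\Phi$ construct a 3-CNF formula $\Psi$, with auxiliary variables, such that $(x,s)$ extends to a satisfying assignment exactly when $s\in M_x$.

The standard reduction from 3-SAT to SUBSET SUM (Cormen et al., 2009, Section 34.5.5) gives a positive integer for each literal, some positive slack integers, and a target $\tau>0$. A set of literals can be completed by slack integers to the sum $\tau$ if and only if it contains exactly one literal of each variable and satisfies $\Psi$.

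Multiply the literal and slack integers by $2d$, and add $2^i$ to the integer of the positive literal $s_i$. Let $w_{j,1}$ and $w_{j,0}$ be the integers of the positive and negative literal of the $j$th bit of $x$. Let the $v_i$ be all the remaining integers, together with $-2d\tau$.

A subset sum has the form $2dh+s$, where $s\in[0,2d)$ collects the added powers of two. It can lie in $[0,d]$ only if $h=0$. This happens only for the empty subset and for subsets that consist of $-2d\tau$ and a solution of the SUBSET SUM instance. In $\Sigma_x$ the only available literals of the first $a$ variables are those that agree with $x$. Hence $\Sigma_x\cap[0,d]=M_x$.

Since $0,d\in M_x$ and $\sigma(\xi)\in(0,d)$, we may replace $\Sigma_x$ by $M_x$ in (5). For $\xi>\xi_0$ put

$$\varphi_*=\max_{s\in\{0,2,\dots,d\}}g_\xi(s)-1,\qquad \beta_y=\max\{0,\ g_\xi(2y+1)-1-\varphi_*\}. \tag{9}$$

For $\xi\le\xi_0$ let $\varphi_*$ be the common value of the $\varphi_x$, and let $\beta_y=0$.

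By unimodality, $\beta_y>0$ implies $2y<\sigma(\xi)<2y+2$. Thus at most one $\beta_y$ is positive, and (3) follows. Finally, $1\le2y+1<d/4$, so $\sigma(\xi)=2y+1$ for some $\xi>\xi_0$. At that point $\beta_y>0$. ∎

COROLLARY 2.1 *Every finite partial order is the ranking of the Pareto set of a spanning tree problem with two MINSUM criteria, after solutions with equal functions are identified.*

*Proof.* Number the elements of the order by distinct members of $Y$, and map $\{0,1\}^a$ onto the order. Let $L_x$ consist of the elements less than or equal to the image of $x$, and apply (4). ∎

THEOREM 2.2 *For each of the functions $S_P$ and $A_P$, the problems COMPARE, BEST, DEPTH and SHORTLIST are complete for $\Pi_2^p$, $\Sigma_3^p$, PSPACE and NEXP, respectively. The upper bounds hold for any $X$ and any number of Σ-MINMAX and Σ-MINMIN criteria. Hardness holds on the instances of Theorem 2.1, and for COMPARE it holds when the two given solutions form the whole Pareto set.*

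*Proof. Hardness.* By Theorem 2.1 it suffices to describe suitable sets $L_x$. We use the fact that validity of quantified Boolean formulae with prefixes $\forall\exists$ and $\exists\forall\exists$ is complete for $\Pi_2^p$ and $\Sigma_3^p$, respectively (Stockmeyer, 1976).

For COMPARE take $a=1$, $L_0=Y$ and $L_1=\{y:\exists z\,\psi(y,z)\}$. By (4), $t_0\preceq t_1$ if and only if $\forall y\exists z\,\psi(y,z)$.

For BEST, given $\exists x\forall u\exists z\,\psi(x,u,z)$, let $y$ range over pairs $(x',u)$ and put

$$L_x=\{(x',u):\ x'=x\ \text{ or }\ \exists z\,\psi(x',u,z)\}.$$

For any $x''\ne x$, the inclusion $L_x\subseteq L_{x''}$ is equivalent to $\forall u\exists z\,\psi(x,u,z)$. So a best solution exists exactly when the formula is true.

For DEPTH take a deterministic polynomial-space computation whose configurations are strings of $\rho$ bits. Let halting configurations be their own successors, and put $h=2^\rho$. Consider pairs $(i,\gamma)$, where $0\le i<h$ and $\gamma$ is a configuration. Put $(i,\gamma)<(j,\gamma')$ in either of two cases:

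- $j\ge i+2$;
- $j=i+1$, $\gamma'$ is the successor of $\gamma$, $\gamma$ is initial if $i=0$, and $\gamma'$ is accepting if $j=h-1$.

The first case makes the relation transitive. A chain of $h$ elements must use every index, so it exists exactly when the computation accepts. Take $L_x=\{y:y\le x\}$.

For SHORTLIST we use SUCCINCT 3-SAT, in which a circuit returns the literals of a clause from its binary index. This problem is NEXP-complete (Papadimitriou and Yannakakis, 1986; see Papadimitriou, 1994, Chapter 20). Assume that there are $h=2^{a-1}$ variables. Let $x$ range over the literals, and let $y$ range over the variables and clauses, with repetitions if necessary. Put $y\notin L_x$ exactly when $x$ is a literal of the variable $y$ or occurs in the clause $y$.

By (3), a set of solutions has the required property exactly when, for each $y$, it contains some $t_x$ with $y\notin L_x$. Such a set of size at most $h$ picks one literal of each variable and meets every clause. It therefore exists exactly when the formula is satisfiable.

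*Upper bounds.* Let $p$ denote either parameter. Each weight ranges over an interval whose *endpoints* are positive affine functions of $p$.

Fix $t^0$, $t$ and $i$. On the part of the box where the weights $c_i(e)$ are sorted in a given order, $f_i(C,t^0)/f_i(C,t)$ is a quotient of linear functions. Its maximum is attained at a vertex of this polytope. At a vertex each weight equals an endpoint of some element, since otherwise all weights with that value could be moved together in both directions.

The rows of $C$ vary independently. Hence $\varphi_{t^0}(p)$ is attained at a matrix all of whose entries are endpoints. For rational $p$, it is therefore the maximum of a polynomial-time computable value over *certificates* of polynomial length, each consisting of such a matrix and a solution $t$.

It also follows that, at every point, each $\varphi_t$ agrees with a member of a finite family $\mathcal F$ of linear-fractional functions whose coefficients have polynomial length. Distinct members of $\mathcal F$ meet only at roots of non-zero polynomials of degree at most two. By the standard root separation bound, these roots cut the domain into intervals longer than $2^{-B}$, where $B$ is polynomial in the input length.

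Each $\varphi_t$ is continuous, being the maximum of a jointly continuous function over a fixed cube of normalized perturbations. So it agrees with a single member of $\mathcal F$ on each open interval, and the order of all the $\varphi_t$ is constant there. By continuity, it suffices in all four problems to test the multiples of $2^{-B}$.

Now $t\preceq t'$ says that, for every test point and every certificate for $t$, there is a certificate for $t'$ of at least the same value. This is a $\Pi_2^p$ condition. Pareto optimality is in coNP, so BEST is in $\Sigma_3^p$. A chain can be guessed one solution at a time, so DEPTH is in NPSPACE, which equals PSPACE. For SHORTLIST, tabulate all functions at all test points in exponential time and guess the list. ∎

An NP oracle suffices to evaluate $\varphi_t$ at a rational point and to list polynomially many best solutions for any criterion. By Theorem 2.2, even such an oracle does not give a polynomial algorithm for COMPARE unless the polynomial hierarchy collapses. For SHORTLIST no assumption is needed: by the nondeterministic time hierarchy theorem, it is not in NP.

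## 3. Ranking of lexicographically optimal solutions

In this section a solution is efficient if it is lexicographically optimal for some ordering of the criteria. Following Libura and Nikulin (2004), the stability function $S_L$ is defined as before from the error

$$\varepsilon_L(C,t^0)=\min_{i\in N_m}\max_{t\in T}\frac{f_i(C,t^0)}{f_i(C,t)}-1.$$

For linear criteria, exchanging the minimum and the maximum makes comparison easy. The algorithm below is the usual method of parametric optimization (Eisner and Severance, 1976, Fernández-Baca and Srinivasan, 1991).

THEOREM 3.1 *For MINSUM criteria and any $X$, the function $S_L(t^0,X,\cdot)$ is determined by $t^0$ and at most $m(n+1)^2$ solutions. If linear functions with non-negative coefficients can be minimized over $T$ in polynomial time, then COMPARE for $S_L$ is solvable in polynomial time.*

*Proof.* Let $n_1(t)=|t\cap t^0\cap X|$ and $n_2(t)=|t\cap X|$. Independence of the rows and Lemma 2.1 give

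$$1+S_L(t^0,X,p)=\min_{i\in N_m}\max_{t\in T}\frac{f_i(C^0,t^0)+p|t^0\cap X|-2pn_1(t)}{f_i(C^0,t)-pn_2(t)}.$$

For each $i$ and each pair $(n_1,n_2)$, one solution with least $f_i(C^0,t)$ suffices. This proves the first claim.

Fix $i$, and let $\rho\ge1$ be the inner maximum at $p$. Its maximizers are exactly the minimizers of

$$f_i(C^0,t)+\alpha_1n_1(t)-\alpha_2n_2(t) \tag{10}$$

for $(\alpha_1,\alpha_2)=(2p/\rho,p)$. This point lies in the rectangle $[0,2q]\times[0,q]$, on which (10) is a linear objective with non-negative weights.

Start a list with a minimizer at $(0,0)$. The lower envelope of (10) over the list divides the rectangle into convex cells. Minimize (10) over $T$ at all their vertices. If some minimizer improves on the list, add it and repeat. Each added solution has a new pair $(n_1,n_2)$, so there are at most $(n+1)^2$ rounds.

At termination, concavity of the true minimum shows that the list is optimal throughout each cell. We thus obtain $S_L$ explicitly from polynomially many linear-fractional functions. Two such descriptions are compared by testing one point in each interval between their intersection points. ∎

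Linearity is essential here. For $m=1$ we have $S_L=S_P$, and the efficient solutions are the optimal ones.

THEOREM 3.2 *Fix either the Σ-MINMAX or the Σ-MINMIN type. Given $\Phi$, one can construct in polynomial time an instance with one criterion of this type, with $X=E$ and with $T$ given by a circuit, in which the stability functions of the optimal solutions encode $(L_x)$. When $T$ is given by a circuit and the $k_i$ are part of the input, the four problems for $S_L$ are complete for the classes in Theorem 2.2, and hardness holds for $m=1$.*

*Proof.* Let $d=2^{b+3}$, let $M_x$ be as in (8), and put $\nu=b+4$. Add dummy bits so that $z$ has $\zeta\ge2a$ bits. Put $\kappa=1$ for Σ-MINMAX and $\kappa=-1$ for Σ-MINMIN, and let

$$k_1=k=a+3\nu+\zeta+3,\qquad\eta=\frac1{8d},\qquad\theta=\frac{\eta}{8kd^2}.$$

The ground set consists of:

- elements $u_{j,0},u_{j,1}$ of weight 2, for $j\in N_a$;
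- elements $v_{i,h}$ of weight $2-\kappa+2\kappa d\theta\,2^ih$, for $0\le i<\nu$ and $h\in\{0,1\}$;
- a set $F$ of $2\nu+\zeta+3$ elements of weight 2;
- an element $e^*$ of weight $2+\eta-4d^2\theta$;
- *cost pairs* with weights $2$ and $2+2^i\theta$, for $0\le i<2\nu+2$;
- $\zeta$ *witness pairs*, with both weights equal to 2.

There are two kinds of feasible solutions. The solution $t_x$ consists of $F$, all $v_{i,h}$, and the elements $u_{j,x_j}$. It has $k+\nu$ elements. With $w=2k-\kappa\nu$, its value is

$$f^0=w+2\kappa d\theta(2d-1).$$

A *rival* $t(x,s,z)$ exists whenever $s\in\{0,2,\dots,d\}$, or $s=2y+1$ with $y\in Y$ and $\Phi(x,y,z)=1$. It contains $e^*$, the elements $u_{j,1-x_j}$, and the elements $v_{i,s_i}$, where $s_i$ are the bits of $s$. It also contains one element of each witness pair, representing $z$, and one element of each cost pair, representing in binary the integer

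$$4d^2+2\kappa d(2d-1-s)+(d-s)^2\in[0,16d^2).$$

A rival has $k$ elements and value $f^0+\eta+\theta(d-s)^2$. So the optimal solutions are exactly the $t_x$. Membership in $T$ is decidable in polynomial time.

Let $R(p)\ge1$ be the maximum of $f_1(C,t_x)/f_1(C,t_{x'})$ over all $x'$ and all admissible $C$. By symmetry it does not depend on $x$. The two solutions differ by at most $a$ exchanges of elements of equal initial weight, so

$$R(p)\le1+\frac{2ap}{f^0-kp}. \tag{11}$$

For $p\le p_0=\eta/(2k)=4d^2\theta$ no rival can become better than $t_x$, and $1+\varphi_x=R(p)$.

Let $p\ge p_0$. By Lemma 2.1, a rival $t$ need only be considered at $C^t$. The initial weights of the $v_{i,h}$ differ by at most $2d^2\theta<2p$. Hence, for $t=t(x,s,z)$, the Σ-MINMAX criterion of $t_x$ omits exactly the $\nu$ lowered elements $v_{i,s_i}$. The Σ-MINMIN criterion omits exactly the $\nu$ raised elements $v_{i,1-s_i}$. In both cases the ratio of the values is

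$$g_p(s)=\frac{U-2d\theta s}{V+\theta(d-s)^2},\qquad V=f^0+\eta-kp,$$

where $U=f^0+kp$ if $\kappa=1$, and $U=w+(k-2\nu)p$ if $\kappa=-1$.

A rival $t(x',s,z)$ with $x'\ne x$ also contains some $u_{j,x_j}$. The value of $t_x$ is then at most $U-2p$. For $\kappa=1$ this holds because fewer than $k$ elements of $t_x$ are raised. For $\kappa=-1$ it follows by omitting the elements $v_{i,1-s_i}$ as before. The ratio is therefore at most $(U-2p)/V\le g_p(d)$, and

$$1+\varphi_x=\max\Big\{R(p),\ \max_{s\in M_x}g_p(s)\Big\}.$$

On $[0,d]$ the function $g_p$ is a positive affine function divided by a positive strictly convex one, so it is strictly unimodal. Differentiation shows that an interior point $s$ is its peak exactly when $g_p(s)=d/(d-s)$.

Define $\varphi_*$ and $\beta_y$ as in (9), with $p,p_0$ in place of $\xi,\xi_0$ and with $R(p)$ included in the maximum defining $\varphi_*$. Then at most one $\beta_y$ is positive at any point, and (3) holds. It remains to show that each $\beta_y$ is somewhere positive.

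Let $s=2y+1$, so that $1+1/d<d/(d-s)<4/3$. For $p_0\le p\le3/4$ we have $f^0-kp\ge k/4$. The numerator of $g_p(s)$ minus its denominator is at least $2(k-\nu)p-2\eta$. The denominator is at most $f^0-kp+2\eta$. Since $k\ge3\nu$ and $f^0\le3k$,

$$g_{3/4}(s)\ge1+\frac{k-2\eta}{9k/4+2\eta}>\frac43.$$

Also $g_{p_0}(s)\le1$. So $s$ is the peak for some $p\in(p_0,3/4)$. At this point

$$\frac1d<g_p(s)-1\le\frac{2kp}{f^0-kp}\le8p,$$

which gives $p>\eta$. Using $k-\nu\ge3a$ and $2\eta\le f^0-kp$, we obtain

$$g_p(s)-1\ge\frac{3ap-\eta}{f^0-kp}>\frac{2ap}{f^0-kp}.$$

By (11), $g_p(s)>R(p)$, so $\beta_y(p)>0$.

The reductions of Theorem 2.2 now apply without change. Its upper bounds need two modifications. A certificate now contains one solution for each criterion. Efficiency is now a $\Sigma_2^p$ condition, since an ordering of the criteria must be guessed. Its negation is in $\Pi_2^p$, so BEST remains in $\Sigma_3^p$. ∎

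## 4. Examples

**Exponentially many crossings.** In the spanning tree construction of Section 2 take

$$a=1,\qquad w_{1,0}=1,\qquad w_{1,1}=2,\qquad v_i=2^{i+1}\ \ (i\in N_l),\qquad d=2^{l+4}.$$

The graph has $n=3l+8$ edges and two efficient trees, $t_0$ and $t_1$. The set $\Sigma_0$ consists of the integers in $[0,d/4)$ congruent to 0 or 1 modulo 4. The set $\Sigma_1$ consists of those congruent to 0 or 2.

By Lemma 2.2, the peak reaches the integers $1,2,\dots,d/4$ for the first time in this order. When it equals $4j+1$ we have $\varphi_0>\varphi_1$, and when it equals $4j+2$ we have $\varphi_0<\varphi_1$. So the preference between the two trees is reversed at least

$$2^{l+1}-1=2^{(n-5)/3}-1$$

times, for both the stability function and the accuracy function.

These finitely many strict inequalities survive small changes of $C^0$. Add $(\epsilon,-\epsilon)$, for a small $\epsilon>0$, to the weights of the edge in $t_1\setminus t_0$. Each of the two trees becomes the unique minimizer of one criterion. Thus the reversals also occur with distinct objective vectors and positive stability radii.

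**Lists of solutions.** In the same instance, without this last change, suppose that $T$ is replaced in (1) by a list $T'\ni t_0$ and that $\varphi_0$ is unchanged. When the peak is a non-zero $s\in\Sigma_0$, the proof of Lemma 2.2 shows that only trees with $s(t)=s$ attain the maximum in (2). Hence $|T'|\ge2^{(n-5)/3}$.

So a method that obtains $S_P$ or $A_P$ exactly by restricting (1) to a list of $k$ best solutions needs exponentially large $k$, however "best" is defined. By Theorem 3.1, a list of quadratic length always determines the stability function for one linear criterion.

**The formulae for nonlinear criteria.** Libura and Nikulin (2004) consider the three tours

$$t_1=\{e_1,e_2,e_5,e_6\},\qquad t_2=\{e_1,e_3,e_4,e_6\},\qquad t_3=\{e_2,e_3,e_4,e_5\}.$$

Their first criterion is Σ-MINMAX with $k_1=3$ and weights $(2,1,2,3,1,2)$. Their Theorems 2.1 and 3.1 give positive values of $S_P(t_1,E,p)$ and $S_L(t_1,E,p)$ for $p>1/6$.

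In fact both functions vanish for $p\le1/4$. For such $p$ the elements $e_2,e_5$ remain lighter than all the others. Hence $f_1(C,t_1)\le f_1(C,t_2)$, and

$$f_1(C,t_3)-f_1(C,t_1)=c_1(e_3)+c_1(e_4)-c_1(e_1)-c_1(e_6)\ge1-4p\ge0.$$

Nor can those formulae be repaired by redefining their integer coefficient $\Delta\in\{0,\dots,2n\}$ independently of $p$. On the instances of Theorem 3.2 they would read

$$1+\varphi_x=\max_{t\in T}\frac{f^0+p(\Delta(t,t_x,E)-k)}{f_1(C^0,t)-pk}.$$

Only one solution for each value of $\Delta$ matters here, so two such functions cross $O(n^2)$ times. But take $a=1$, and let $L_0$ and $L_1$ be the even and the odd members of $Y$. Theorem 3.2 then gives $n=O(b)$ and two functions that cross $2^{\Omega(n)}$ times, because the peak moves continuously and meets the odd integers in increasing order as $p$ grows.

## 5. Conclusions

With two linear criteria, the ranking of efficient spanning trees by stability or accuracy functions can be any finite partial order. Its four basic decision problems are complete for $\Pi_2^p$, $\Sigma_3^p$, PSPACE and NEXP. More criteria, or criteria of the Σ-MINMAX and Σ-MINMIN types, do not raise this complexity. For lexicographic stability functions the type of the criteria matters: linear criteria give functions with short descriptions, while one Σ-MINMAX or Σ-MINMIN criterion already encodes arbitrary set families.

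The completeness results use exact comparisons, weights with many binary digits, and efficient solutions with equal objective vectors. They do not exclude useful approximate rankings. Indeed, the functions are non-decreasing. So a solution that is best at the right end of an interval on which $1+\min_t\varphi_t$ grows by a factor of at most $1+\epsilon$ has $1+\varphi_t$ within that factor of the best throughout the interval. We leave open the complexity of the exact problems when all efficient solutions have distinct objective vectors.
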